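# Optimal Priors for General Unbounded Losses: From Normalized Maximum Likelihood to Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a well-chosen prior can make the information complexity of an arbitrary i.i.d. model. We show that there is always a prior on i.i.d. distributions whose Bayes mixture has regret, on every sequence of length $n$, at most one bit above the minimax regret at sample size $Cn\log^5(2n)$. The constant $C$ is universal, and no smoothness, entropy, boundedness or tail condition is needed. A sample size of order $n\log n$ is necessary. The prior must be allowed to leave the model: priors inside it can be polynomially worse, which settles negatively a question of Grünwald and Mehta on prior mass under misspecification. For general unbounded losses, the result implies that every uniform exponential inequality can be certified by a single PAC-Bayesian prior, with the same penalty, at a polylogarithmic cost in sample size.

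**Keywords:** information complexity, minimax regret, misspecification, PAC-Bayes, MDL.

## 1. Introduction

Risk bounds for Bayesian, MDL and PAC-Bayesian methods control a measure of risk by an *information complexity*, which for Bayesian estimators is a log marginal likelihood ratio. Grünwald and Mehta (2020; GM from now on) gave conditions under which such bounds yield excess risk bounds for unbounded losses. The resulting rate is only as good as the prior. GM left open how to design priors under misspecification, and noted that for large models, prior-based bounds can fall short of those from empirical process theory.

The natural benchmark is the minimax regret $R_n$ under log loss, attained by the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). Let $B_n$ be the smallest worst-case regret of a Bayes mixture of i.i.d. distributions, not necessarily from the model. We prove that, for every model,
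$$R_n\ \le\ B_n\ \le\ R_{\lceil Cn\log^5(2n)\rceil}+\log 2. \tag{1}$$
This has consequences in three areas.

**1. Universal Coding.** Bayes mixtures are known to be asymptotically minimax for smooth parametric families (Xie and Barron, 2000; Takeuchi and Barron, 2024). The leading constant in (1) is one. Hence they are first-order minimax whenever $R_n\sim\lambda(\log n)^p$, however irregular or singular the model is.

**2. Misspecified Density Estimation.** Whenever $R_n/n$ matches the well-specified rate, an averaged Bayesian predictive distribution attains this rate, up to logarithms, under arbitrary misspecification. No central or witness condition is involved.

**3. PAC-Bayes for General Losses.** A uniform exponential inequality for an unbounded loss is a bound on a Shtarkov integral. Our result converts any such inequality, however it was proved, into one application of Zhang's (2006) bound.

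### 1.1 Overview and Main Ideas

Section 2 fixes the setting and Section 6 discusses related work. Long proofs are in the appendices.

**Section 3: The Main Result.** We state a weighted form of (1), derive its consequences, and give two lower bounds.

**Section 4: A Dual Problem.** By the minimax theorem, it suffices to code a random data set with known law. We list the coding rules that mixtures allow.

**Section 5: Simulation and Halving.** We show that data which no mixture codes well can be imitated inside a larger sample, which makes the Shtarkov integral large. The error is proportional to a squared Hellinger radius. A second lemma halves this radius at almost no cost.

**The Resulting Picture.** Data can favor a maximum likelihood fit in two ways. They can have a small bias spread over many observations, which a prior detects by exponential tilts. They can also contain a few exceptional observations, which a prior detects by placing mass on them. What escapes both tests also occurs in a slightly larger typical sample, so NML has to pay for it too.

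**What is not covered.** The prior comes from a minimax argument, and we give no efficient construction. For log loss we treat learning rate one, and we bound predictive performance rather than posterior concentration.

## 2. Setting and Standing Assumptions

Let $\mu$ be a $\sigma$-finite measure on $\mathcal Z$. A *model* is a family $\{p_f:f\in\mathcal F\}$ of finite-valued probability densities. Write $p_f(z^n)=\prod_ip_f(z_i)$. An *offset* is a function $o:\mathcal F\to\mathbb R$; in MDL terms, $e^{o}$ is a luckiness function. Define
$$R_m(o)=\log\int\sup_{f}e^{o(f)}p_f(z^m)\,d\mu^m,\qquad R_m=R_m(0).$$
For measurability, we assume that these suprema equal, at every $z^m$, the suprema over a fixed countable subfamily. This is our only assumption.

Integrating out one coordinate shows that $R_m(o)$ is nondecreasing in $m$. Also $R_{m+k}\le R_m+R_k$. A *prior* $\Pi$ is a distribution on probability densities, and $p_\Pi(z^n)=\int q(z^n)\,d\Pi(q)$. Its *regret* is $\sup_{f,z^n}\log(p_f(z^n)/p_\Pi(z^n))$.

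Logarithms are natural, $H$ is entropy and $I$ is mutual information. The letter $C$ denotes universal constants that may change between occurrences.

## 3. The Main Result

**Theorem 1.** *There is a universal $C$ such that the following holds with $m(n)=\lceil Cn\log^5(2n)\rceil$. For every model, offset $o$ and $n\ge1$ with $R_{m(n)}(o)<\infty$, there is a countably supported prior $\Pi$ such that, for all $z^n$ and all $f$,*
$$-\log p_\Pi(z^n)\ \le\ -\log p_f(z^n)-o(f)+R_{m(n)}(o)+\log2. \tag{2}$$

Integration shows that no density on $\mathcal Z^n$ satisfies (2) with a constant below $R_n(o)$.

On a discrete space, (2) is elementary with $n^2$ in place of $m(n)$: take for $\Pi$ the law of the empirical distribution of an NML sample, as in Diaconis and Freedman (1980). Theorem 1 lowers $n^2$ to nearly the smallest possible value.

**Example 1 (Sample size $n\log n$ is necessary).** Let $\mathcal Z$ consist of $n$ blocks of $M$ points. For each set $A$ with one point in every block, let $p_A=(1+\mathbf 1_A)/(n(M+1))$.

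Draw $z_i$ uniformly from block $i$, independently. Then $\max_Ap_A(z^n)=(2/(n(M+1)))^n$. By the AM–GM inequality, $\mathbf Eq(z^n)\le(nM)^{-n}$ for every $q$. Hence $B_n\ge n\log(2M/(M+1))$.

As $M\to\infty$, $e^{R_m}$ tends to $\mathbf E2^O$, where $O$ counts the blocks hit by $m$ uniform draws. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\mathbf E2^O\le(2-(1-1/n)^m)^n$. For large $M$, therefore,
$$B_n-R_m\ge\tfrac n2(1-1/n)^m-1.$$
This is unbounded if $m\le(1-\epsilon)n\log n$. □

### 3.1 Regret and Risk under Log Loss

**Corollary 2.** *If $R_1<\infty$, there is one prior whose regret $\rho_n$ satisfies, for all $n$,*
$$\rho_n\le R_{m(2n)}+2\log(\log_2n+3)+\log2.$$
*In particular:*

1. *$\rho_n=O(R_n\log^5n+\log\log n)$.*
2. *If $R_n\sim\lambda(\log n)^p$ with $\lambda,p>0$, then $\rho_n/R_n\to1$.*
3. *If $R_{2k}-R_k\le d$ for all $k$, then $\rho_n\le R_n+O((d+1)\log\log n)$.*
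4. *Let $\bar p$ be the average of the first $n$ predictive densities. For every $P$ and i.i.d. data from $P$,*
$$\mathbf E\,\mathrm{KL}(P\|\bar p)\le\inf_f\mathrm{KL}(P\|p_f)+\rho_n/n.$$

**Proof.** Mix the priors for sample sizes $2^j$, $j\ge0$, with weights $1/((j+1)(j+2))$. Integrating out coordinates shows that (2) passes to shorter sequences with the same constant. This gives the display, and 1–3 follow. For 4, we have $\mathrm{KL}(P^n\|p_\Pi)\le n\,\mathrm{KL}(P\|p_f)+\rho_n$. Now use the chain rule and convexity, as in Barron (1987). ∎

Proposition 11 of GM transfers prior mass from the well-specified to the misspecified case at the cost of a square root. GM ask whether this loss can be avoided in general. For priors on the model it cannot.

**Example 2 (The prior must leave the model).** Let $\mathcal F$ be the convex class of 1-Lipschitz densities on $[0,1]$. They take values in $[\frac12,\frac32]$, so their logarithms are 2-Lipschitz. In the well-specified case, the uniform prior on a net gives mass $e^{-O(k)}$ to excess risk $O(k^{-2})$.

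Split $[0,1]$ into $k\ge2$ equal cells. Let $\psi_j$ be $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ have density $1+\frac12\sum_j\sigma_j\psi_j$, so that $dP_\sigma/dP_f\le3$ for all $f$.

Let $\delta(z)$ be the distance from $z$ to the nearest multiple of $1/(2k)$. Then $f_\sigma=1+\delta\sum_j\sigma_j\psi_j$ lies in $\mathcal F$, and
$$\mathbf E_\sigma\log f_\sigma\ge\frac1{16k}-\frac1{16k^2}\ge\frac1{32k}.$$
Every $f\in\mathcal F$ has $\int\log f\le0$ and $|\int\psi_j\log f|\le1/(2k^2)$. By Hoeffding's inequality, $\mathbf E_\sigma\log f\ge1/(64k)$ for at most a fraction $e^{-k/512}$ of all $\sigma$. So for every prior $\Pi$ on $\mathcal F$ there is a $\sigma$ with
$$\Pi\{f:\text{excess risk under }P_\sigma\le1/(64k)\}\le e^{-k/512}.$$

Let $z_i$ be the $i/n$-quantile of $P_\sigma$. Then $|\sum_i\log f(z_i)-n\mathbf E_\sigma\log f|\le2$ for all $f$. Taking $k=\lceil\sqrt n\rceil$ shows that every prior on $\mathcal F$ has regret $\Omega(\sqrt n)$.

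In contrast, let $\mathcal N$ be the sup-norm covering number of $\{\log f\}$. Cesa-Bianchi and Lugosi (2001) prove
$$R_n\le C\inf_\epsilon\Big\{\log\mathcal N(\epsilon)+\sqrt n\int_0^\epsilon\sqrt{\log\mathcal N(u)}\,du\Big\},$$
which here is $O(n^{1/3})$. Corollary 2 thus gives regret $\tilde O(n^{1/3})$, and excess risk $\tilde O(n^{-2/3})$ under every $P$. □

### 3.2 General Losses

Consider a learning problem with distribution $P$ and excess losses $L_f>-\infty$. Fix $\eta>0$, and suppose the annealed excess risks $\mathrm{ann}(f)=-\eta^{-1}\log\mathbf Ee^{-\eta L_f}$ are finite. As in GM, $U\trianglelefteq_\eta U'$ means $\mathbf Ee^{\eta(U-U')}\le1$. For a penalty $\mathrm{pen}:\mathcal F\to\mathbb R$, put
$$U_k=\sup_f\Big\{k\,\mathrm{ann}(f)-\sum_{i\le k}L_f(Z_i)-\mathrm{pen}(f)\Big\},$$
again with a countable subfamily determining the supremum.

**Corollary 3.** *Suppose $U_{m(n)}\trianglelefteq_\eta0$. Then there are pseudo-losses $L'_j$ with $\mathbf Ee^{-\eta L_j'}=1$ and prior weights $w_j$ such that, for every sample,*
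$$U_n\ \le\ \frac1\eta\log\sum_jw_je^{-\eta\sum_{i\le n}L'_j(Z_i)}+\frac{\log2}\eta. \tag{3}$$
*Hence $U_n\trianglelefteq_\eta(\log2)/\eta$ under every joint law of $Z^n$ that satisfies $\mathbf E\prod_iu(Z_i)\le(\mathbf E_Pu)^n$ for all $u\ge0$.*

**Proof.** Apply Theorem 1 with $\mu=P$, $p_f=e^{\eta(\mathrm{ann}(f)-L_f)}$ and $o=-\eta\,\mathrm{pen}$, and write the atoms of $\Pi$ as $e^{-\eta L'_j}$. For the last claim, exponentiate (3) and take expectations. ∎

The first term on the right of (3) is $-n\cdot\mathrm{IC}_{n,\eta}$ for $\eta$-generalized Bayes on the pseudo-losses (GM, Proposition 6). Zhang's bound says that it is $\trianglelefteq_\eta0$, so a single prior certifies the uniform inequality.

The last claim extends any such inequality to dependent data. By AM–GM, it covers all adaptive sampling schemes whose $n$ conditional laws average to $P$.

## 4. A Dual Problem and Its Coding Rules

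Appendix A reduces Theorem 1 to the following setting. The sample space $X$ is finite, $n$ exceeds a universal constant $n_0$, and $\Lambda=\log n$. The model is finite and strictly positive. We identify $f$ with the intensity $np_f$, which has total mass $n$.

A *configuration* is a vector $N\in\mathbb N_0^X$. For configurations and intensities alike, write $N(u)=\sum_xN_xu_x$, $|N|=N(1)$ and $N(u>v)=N(\mathbf 1\{u>v\})$. Powers, factorials and binomial coefficients of vectors are products over $X$. Put
$$\mathrm{Poi}_q(N)=e^{-|q|}q^N/N!,\qquad d^2(f,g)=\sum_x(\sqrt{f_x}-\sqrt{g_x})^2.$$

**Definition 4.** A *state* $(\nu,o)$ consists of an offset $o$ and the law $\nu$ of a random pair $(f,N)$ with $|N|\le n$. For side information $Z$, let
$$\mathrm{Cost}(N|Z)=\inf\ \mathbf E\Big[-\log\int\mathrm{Poi}_q(N)\,d\Pi_Z(q)\Big],$$
where the infimum is over priors on $[0,\infty)^X$ that depend measurably on $Z$. The *value* and *radius* of a state are
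$$\mathrm{Val}(\nu,o)=\mathbf E[o(f)+\log\mathrm{Poi}_f(N)]+\mathrm{Cost}(N),\qquad \mathrm{rad}(\nu)=\min_{g\in\mathcal F}\mathbf Ed^2(f,g).$$

**Theorem 5.** *Every state satisfies $\mathrm{Val}(\nu,o)\le R_m(o)+\frac12$ for $m\ge Cn\Lambda^5$.*

Fix a reference $g\in\mathcal F$. A *fragment* is a random configuration $T\le N$. Define
$$\Gamma(N|Z)=-\mathbf E\log\mathrm{Poi}_g(N)-\mathrm{Cost}(N|Z),$$
$$\Phi(T|Z)=-H(T|Z)-\mathbf E\log(g^T/T!)-\mathbf E|T|.$$
Thus $\Gamma$ is the gain of the best mixture over $g$, and $\Phi$ is the gain from describing $T$ explicitly. Since all intensities in $\mathcal F$ have equal mass,
$$\mathrm{Val}(\nu,o)=\mathbf E[o(f)+N(\log(f/g))]-\Gamma(N). \tag{4}$$

The next three lemmas are proved in Appendix B.

**Lemma 6 (Coding rules).**

(a) *$\mathrm{Cost}(N|Z)\le\mathrm{Cost}(N|Z,Z')+I(N;Z'|Z)$.*

(b) *If a discrete variable $U$ determines a fragment $T$, then*
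$$\mathrm{Cost}(N|Z)\le H(U|Z)+\mathbf E|T|+\mathrm{Cost}(N-T|Z,U).$$
*In particular, $\Gamma(N|Z)\ge\Phi(T|Z)+\Gamma(N-T|Z,T)$.*

(c) *If $u$ is bounded and determined by $Z$, then $\Gamma(N|Z)\ge\mathbf E[N(u)-g(e^u-1)]$. In particular, $\Gamma\ge0$.*

(d) *Every fragment satisfies $H(T|N)\le3\Lambda\,\mathbf E|T|+n^{-2}$.*

**Lemma 7 (Chain rule).** *Let $V=(V_j)$ be a random tuple of configurations of total size at most $M$, and let $c_j>0$ be constants. Let $U$ take finitely many values, and let $\kappa$ be a sub-probability kernel with $\kappa(U|V)>0$. Put*
$$o'(f)=o(f)+\sum_j\log\mathrm{Poi}_{c_jf}(V_j)+\log\kappa(U|V).$$
*Then $H(V,U)+\mathbf ER_m(o')\le R_{m+M}(o)$ for all $m\ge0$, where $R_0(o')=\max o'$.*

**Lemma 8 (Replicas).** *Given $f$, let $Y$ have density $\pi_f$, with $\log(\pi_{f'}(Y)/\pi_{f''}(Y))$ integrable for all $f',f''$. Let $Z$ be arbitrary, and let $\tilde f$ be an independent draw from the law of $f$ given $(Y,Z)$. Put $\mathrm{Bh}(f,f')=-\log\int\sqrt{\pi_f\pi_{f'}}$. For every conditional density $Q$,*
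$$\mathbf E\,\mathrm{Bh}(f,\tilde f)\le2I(Z;Y|f)+\mathbf E\log\frac{\pi_f(Y)}{Q(Y|Z)}.$$

**Convention on samples.** For $c\ge1$ and $|q|\le n$, a *sample at rate $cq$* is a draw from $\mathrm{Poi}_{cq}$ conditioned on having at most $10cn$ points. The excluded event has probability at most $e^{-8cn}$. Conditioning therefore multiplies probabilities by at most $e^{1/n^2}$, and multiplies the mean by a factor in $[1-e^{-7cn},1]$. It raises the KL divergence from $\mathrm{Poi}_{cg}$, and lowers $\mathrm{Bh}$, by at most $n^{-2}$.

## 5. Simulation and Halving

By Lemma 7, a lower bound on $R_M(o)$ requires a random sample that has large entropy and is well fitted by some member of $\mathcal F$. Inserting all of $N$ into a background sample sacrifices too much entropy. The next lemma inserts only a fragment.

**Lemma 9 (Simulation).** *Let $(\nu,o)$ be a state, $g\in\mathcal F$ and $r=\mathbf Ed^2(f,g)+1/n$. There are a finite-valued random variable $W$ and a fragment $T$ such that $I(f,N;W)\le C_1\Lambda^3r$ and, for $M_1=\lceil C_1n\Lambda^3\rceil$,*
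$$R_{M_1}(o)\ \ge\ \mathrm{Val}(\nu,o)+\tfrac12\big[\Gamma(N)-\Phi(T|W)+\mathbf E|T|\big]-C_1\Lambda^3r.$$
*Here $C_1$ is universal.*

The proof (Appendix C) charges a price for each inserted point and doubles this price from about $n^{-2}$ up to $1$. Each loss along the way is matched by a gain at the same scale. This is why no constant multiplies $\mathrm{Val}$.

The error $\Lambda^3r$ may still be large. But when the argument fails because of it, a small fragment of $N$ nearly reveals $f$, and this allows us to shrink the radius.

**Lemma 10 (Halving).** *Let $M=\lceil C_2n\Lambda^4\rceil\ge M_1$, with $C_2$ a large universal constant. For every state, either $\mathrm{Val}(\nu,o)\le R_M(o)$, or there are a finite-valued $Z$ and states $(\nu_Z,o_Z)$ such that:*

1. *$H(Z)+\mathbf ER_m(o_Z)\le R_{m+M}(o)$ for all $m$;*
2. *$H(Z)+\mathbf E\,\mathrm{Val}(\nu_Z,o_Z)\ge\mathrm{Val}(\nu,o)-1/(10\Lambda)$;*
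3. *$\mathbf E\,\mathrm{rad}(\nu_Z)\le\frac12\mathrm{rad}(\nu)+1/n$.*

The proof is in Appendix D.

**Proof of Theorem 5.** We show by induction on $j$ that every state satisfies
$$\mathrm{Val}(\nu,o)\le R_{(j+1)M}(o)+\frac j{10\Lambda}+2C_1\Lambda^3\Big(2^{-j}\mathrm{rad}(\nu)+\frac{j+1}n\Big).$$
For $j=0$, use Lemma 9 together with $\Phi(T|W)\le\Gamma(N|W)\le\Gamma(N)+I(N;W)$. For the inductive step, the first alternative of Lemma 10 suffices directly. In the second, apply the induction hypothesis to each $(\nu_Z,o_Z)$, average, add $H(Z)$, and use 1–3.

Take $j=\lceil2\log_2n\rceil\le3\Lambda$. Since $\mathrm{rad}(\nu)\le2n$, the error is at most $0.3+C\Lambda^4/n\le\frac12$. ∎

## 6. Discussion & Open Questions

**Bayes versus NML.** The closest earlier work is Takeuchi and Barron (2024). They obtain regret $R_n+o(1)$ for smooth parametric families, and the idea of enlarging the model by exponential tilts is theirs. Under their conditions, their remainder is sharper than ours. Barron, Roos and Watanabe (2014) represent NML exactly, using weights that may be negative. For *expected* regret in the well-specified case, mixtures are minimax in general (Haussler, 1997). Example 2 shows that the worst case is different.

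**Empirical processes versus priors.** Minimax regret has been bounded by chaining in Cesa-Bianchi and Lugosi (2001) and Jia, Polyanskiy and Rakhlin (2025). Audibert and Bousquet (2007) chain PAC-Bayesian bounds across scales. Grünwald and Mehta (2019) unify the two approaches by replacing the prior with a luckiness function, which gives a smaller complexity. Theorem 1 is a converse: every luckiness function can be replaced by a prior.

**Origins of the method.** Relaxing a penalty to bound estimation error, and then passing to posterior replicas, adapts the area arguments of Zadik (2026) and Liu and Zadik (2026). Minimal fragments and their repeated halving come from work on thresholds and selector processes (Frankston et al., 2021; Park and Pham, 2024a,b; Pham, 2024). Example 1 is the coupon collector obstruction familiar from that work. Rescaling each chaining increment by its inverse weight resembles the debiasing of Rhee and Glynn (2015). Lemma 8 is a variant of Zhang's bound. The new steps are to run the area and fragment arguments jointly, with no multiplicative loss, and to remove the remaining error by halving.

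**Open questions.** The best exponent of $\log n$ in Theorem 1 lies between 1 and 5. It would also be useful to compute the prior efficiently. Finally, the pseudo-losses in Corollary 3 depend on $P$. This is harmless for analyzing ERM, but it does not by itself yield an algorithm.

## References

- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8, 2007.
- A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.
- A. Barron, T. Roos and K. Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. arXiv:1401.7116, 2014.
- N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43, 2001.
- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.
- K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. Math.* 194, 2021.
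- P. Grünwald and N. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*, 2019.
- P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR* 21, 2020. arXiv:1605.00252.
- D. Haussler. A general minimax result for relative entropy. *IEEE Trans. Inf. Theory* 43, 1997.
- Z. Jia, Y. Polyanskiy and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
- J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.
- J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024a.
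- J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. Math.* 199, 2024b.
- H. T. Pham. A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540, 2024.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.
- J. Takeuchi and A. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.
- Q. Xie and A. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inf. Theory* 46, 2000.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory* 52, 2006.

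## Appendix A. Proof of Theorem 1 from Theorem 5

Since (2) passes to shorter sequences, we may assume $n\ge n_0$. Write $m=m(n)$.

**Finite models on finite spaces.** First let the model be strictly positive. Over laws $\nu$ supported on $|N|=n$, consider
$$\mathbf E_\nu\Big[o(f)+\log\mathrm{Poi}_f(N)-\log\int\mathrm{Poi}_q(N)\,d\Pi(q)\Big].$$
This is linear in $\nu$, which ranges over a finite simplex, and convex in $\Pi$. By the minimax theorem and Theorem 5, some $\Pi$ makes the integrand at most $R_m(o)+0.6$ for all $(f,N)$. By Carathéodory's theorem, $\Pi$ can be taken finitely supported.

Discard $q=0$ and rescale every other $q$ to mass $n$. This can only increase $\mathrm{Poi}_q(N)$, since $e^{-t}t^n$ is largest at $t=n$. Cancelling common factors gives (2) with $0.6$ in place of $\log2$.

For a model with zeros, mix each $p_f$ with a small multiple of the uniform distribution. By continuity of $R_m(o)$, we obtain the constant $0.65$.

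**General spaces.** For $G\ge0$ on $\mathcal Z^n$, let $\|G\|$ be the infimum of $\sum_jc_j$ over countable families of weights $c_j\ge0$ and densities $q_j$ with $G(z^n)\le\sum_jc_jq_j(z^n)$ everywhere. This functional is monotone, homogeneous and countably subadditive. We claim that, for measurable $G$,
$$\|G\|\le4n^n\int G\,d\mu^n. \tag{5}$$

For a rectangle $E$ of positive finite measure, averaging the uniform densities on its sides gives $\|\mathbf 1_E\|\le n^n\mu^n(E)$. The same holds for a null rectangle, because a density may be arbitrarily large on a null side. It extends to measurable $E$, since product measure is the infimum over countable covers by rectangles. Now (5) follows from $G\le\sum_{k\in\mathbb Z}2^{k+1}\mathbf 1\{G>2^k\}\le4G$.

Let $G=\sup_le^{o(f_l)}p_{f_l}(z^n)$, with $f_1,f_2,\dots$ the countable subfamily. Partition $\mathcal Z$ by the values of $\lfloor2^j\min(p_{f_l},j)\rfloor$ for $l\le j$. The cell probabilities form a finite model whose $R_m(o)$ is at most the original one.

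Define $G_j$ like $G$, using only $l\le j$ and replacing densities by their cell averages. Set $G_j=0$ if a coordinate lies in a cell of zero or infinite measure. The finite case gives $\|G_j\|\le e^{R_m(o)+0.65}$.

We have $\liminf_jG_j\ge G$ almost everywhere, and $G$ is integrable. So $\int G\mathbf 1\{G>1.01G_j\}\to0$, and (5) yields
$$\|G\|\le1.01e^{R_m(o)+0.65}<2e^{R_m(o)}.$$
Normalizing the weights gives $\Pi$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 6.** (a) Average the priors $\Pi_{Z,Z'}$ over the law of $Z'$ given $Z$. Then apply the Donsker–Varadhan inequality with the law of $Z'$ given $(Z,N)$.

(b) Draw $U$ given $Z$, draw $q$ from the prior for $N-T$, and output $q+T$. Poisson laws convolve, so
$$\mathrm{Poi}_{q+T}(N)\ge\mathrm{Poi}_q(N-T)\,\mathrm{Poi}_T(T)\ge e^{-|T|}\mathrm{Poi}_q(N-T).$$
Keep only the term of the mixture belonging to the realized $U$. For the second claim, use
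$$\mathrm{Poi}_g(N)\le\mathrm{Poi}_g(N-T)\,g^T/T!. \tag{6}$$

(c) Use the point mass at $ge^u$.

(d) The weights $n^{-3|T|}(1+n^{-3})^{-n}$ sum to at most one over $T\le N$. ∎

**Proof of Lemma 7.** Sum $e^{R_m(o')}$ over $U$ and over all tuples with given sizes $k_j$. The result is at most $e^{R_{m+\sum k_j}(o)}$ times the Poisson probability of these sizes, which does not depend on $f$. The total sum is therefore at most $e^{R_{m+M}(o)}$. Apply Jensen's inequality. ∎

**Proof of Lemma 8.** Put $S=\frac12\log(\pi_{\tilde f}(Y)/\pi_f(Y))+\mathrm{Bh}(f,\tilde f)$. If $\tilde f$ and $Y$ were independent given $f$, then $e^S$ would have mean one. Donsker–Varadhan thus gives $\mathbf ES\le I(\tilde f;Y|f)$. Since $f$ and $\tilde f$ are exchangeable given $Y$, we have $\mathbf ES=\mathbf E\,\mathrm{Bh}(f,\tilde f)$.

Next,
$$I(\tilde f;Y|f)\le I(Z;Y|f)+I(\tilde f;f,Y|Z)=I(Z;Y|f)+I(f;Y|Z).$$
Finally,
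$$I(f;Y|Z)\le\mathbf E\log\frac{p(Y|f,Z)}{Q(Y|Z)}=I(Z;Y|f)+\mathbf E\log\frac{\pi_f(Y)}{Q(Y|Z)}.\qquad∎$$

## Appendix C. Proof of Lemma 9

Write $\mathrm{clip}(u,s)=\max(-s,\min(u,s))$. For $f'\in\mathcal F$, put $\varphi'=\log(f'/g)$ and $h'=\mathrm{clip}(\varphi',1)$. Unprimed symbols refer to the random $f$. Let $\bar f=\min(f,g)$. Then
$$g(h)\le0,\qquad \max\big\{g(h^2),\ g(\varphi>1),\ -\bar f(\varphi),\ \mathrm{KL}(\mathrm{Poi}_{\bar f}\|\mathrm{Poi}_g)\big\}\le Cd^2(f,g). \tag{7}$$
Indeed, with $\omega=f/g$ we have $g(\omega-1)=0$, $h\le\omega-1$ and $\min(\omega,1)\log\omega\ge\omega-1-3(\sqrt\omega-1)^2$. The other three integrands are at most $C(\sqrt\omega-1)^2$.

Set
$$K=\lceil2\log_2n\rceil,\quad s_k=2^{-k},\quad\sigma_k=16\Lambda s_k,\quad a=e^{31},\quad b=C_0\Lambda^3.$$
The constant $C_0\ge1$ is chosen in Step 6, and constants written $C$ do not depend on it.

### Step 1: The construction

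Given $f$, draw the following independently of each other and of $N$:

- samples $W^k_j$ at rate $a\bar f$, for $0\le j,k\le K$;
- a sample $D$ at rate $2b\bar f$, with points $x_1,\dots,x_{|D|}$ listed in a fixed order;
- a configuration $W'$, obtained by keeping each point of a fresh copy of $D$ with probability $\frac12$;
- standard Gaussians $\xi_i^k$, which define labels $y_i^k=h(x_i)+\sigma_k\xi_i^k$ for $1\le k\le K$.

Write $W^k=(W_j^k)_j$. Put $Z_0=(W',W^0)$, $Z_1=(D,y^1,W^1)$, and $Z_k=(y^k,W^k)$ for $k\ge2$. Define
$$A^{\sigma,\xi}(f')=\tfrac12D(\varphi')+\frac1{2\Lambda}\sum_i\Big[\xi_i(h'-h)(x_i)-\frac{(h'-h)^2(x_i)}{2\sigma}\Big].$$
Let $A_0(f')=W'(\varphi')$, and $A_k=A^{\sigma_k,\xi^k}$ for $k\ge1$. Up to a term free of $f'$, the sum in $A_k$ equals $-\sum_i(y_i^k-h'(x_i))^2/(2\sigma_k)$. So it can be maximized without knowing $f$.

We now construct fragments $T_k$ and functions $\tau_k,\tilde h_k$. Write $P_k=T_0+\dots+T_k$ and $t_k=\tau_k+s_k$, and start with $P_{-1}=0$ and $\tau_0=0$. Let $\mathcal G_k$ collect the $Z_j$, the $T_j$ and the independent seeds used below, for $j\le k$.

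For $T\le N-P_{k-1}$, let $V_j=W_j^k+T\mathbf 1\{j=k\}$ and
$$J_k(f',T)=o(f')+A_k(f')+P_{k-1}\big((\varphi'-t_k)_+\big)+\sum_{j=0}^KV_j(\varphi')-\sum_{j=0}^ks_jV_j(\varphi'>t_j)-T(t_k).$$
Let $T_k$ maximize $\max_{f'}J_k(f',T)$, with $|T_k|$ minimal. Let $V^k$ be the resulting tuple. Let $f_k$ be the first maximizer of $J_k(\cdot,T_k)$ in a fixed order, with associated functions $\varphi_k,h_k$. Two facts will matter.

- The maximizer $f_k$ depends on $(W^k,T_k)$ only through $V^k$.
- The fragment $T_k$ is supported on $\{\varphi_k>t_k\}$, since deleting any other point would not lower $J_k$.

Put $\tilde h_0=0$. For $k\ge1$, use a fresh seed to draw $\tilde f_k$ from the law of $f$ given $(\mathcal G_{k-1},Z_k,T_k)$, and let $\tilde h_k$ be its clipped log ratio. For $k<K$, set
$$v_k=\mathrm{clip}(\tilde h_k-\tau_k,s_k),\qquad\tau_{k+1}=\tau_k+v_k,$$
and set $v_K=0$. Finally, define
$$\theta_k=\mathbf E|T_k|,\qquad\beta_k=\mathbf EV_k^k(\varphi_k>t_k),\qquad\Phi_k=\Phi(T_k|\mathcal G_{k-1},Z_k),$$
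$$\alpha_k=\mathbf ED\big((h_k-h)^2\big)/\sigma_k^2\ \ (k\ge1),\qquad\alpha_0=0,$$
$$\epsilon_k=\mathbf Eg\big(\min\{1,(\tilde h_k-h)^2/s_k^2\}\big),\qquad\mathcal E=\sum_{k=0}^Ks_k\epsilon_k.$$

### Step 2: The functions $\tau_k$ track $h$

Let $j(x)$ be the first $j$ with $|\tilde h_j-h|(x)>s_j/3$, or $\infty$ if there is none. Then $\mathbf Eg(j(\cdot)=j)\le9\epsilon_j$.

By induction, $\tau_k(x)=\tilde h_{k-1}(x)$ for $1\le k\le j(x)$. Hence $|h-\tau_k|\le s_k$ for $k\le j(x)$, and $|h-\tau_K|\le3s_{\min(j(x),K)}$. Moreover $v_k=\tilde h_k-\tilde h_{k-1}$ for $1\le k<\min(j(x),K)$, and always $|v_k|\le s_k$. Summing geometric series gives
$$\sum_k\Big[s_k\mathbf Eg(h-\tau_k>s_k)+\frac{\mathbf Eg(v_k^2)}{s_k}\Big]+\mathbf Eg(|h-\tau_K|)\le C\mathcal E+\frac3n. \tag{8}$$

### Step 3: Comparing consecutive levels

Let $G_k=\mathbf E\max J_k$. At level $K$, insert $f'=f$ and $T=(N-P_{K-1})\mathbf 1\{\varphi>t_K\}$. Given $f$, the tuple $W^K$ is independent of $t_0,\dots,t_K$. Also $\{\varphi>t_j\}\subseteq\{\varphi>1\}\cup\{h-\tau_j>s_j\}$. So (7), (8) and $ns_K\le1/n$ give
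$$G_K\ge\mathbf E[o(f)+N(\varphi)-N(\tau_K)]-C\mathcal E-Cbr.$$

For $0\le k<K$, let $J_k^*$ be $J_k$ with $W^{k+1}$ in place of $W^k$ and $A^{\sigma_k,\xi^{k+1}}$ in place of $A_k$. Evaluate it at
$$f'=f_{k+1},\qquad T=T_{k+1}+T_k\mathbf 1\{\varphi_{k+1}>t_k\}\le N-P_{k-1},$$
and compare with $J_{k+1}(f_{k+1},T_{k+1})$. There are four changes.

1. The term $s_{k+1}V_{k+1}^{k+1}(\varphi_{k+1}>t_{k+1})$ is no longer subtracted. This gains $s_{k+1}\beta_{k+1}$ on average.
2. The quadratic penalty is halved. This gains $2s_{k+1}\alpha_{k+1}$ on average.
3. The threshold rises by $t_k-t_{k+1}\le2s_k$. This loses at most $2s_k|P_{k+1}|$.
4. The inserted points now lie in component $k$. This loses at most $s_k|P_{k+1}|$.

For $k\ge1$, we have $\mathbf E\max J_k^*=G_k$ by equality in law.

For $k=0$, we claim $\mathbf E\max J_0^*\le G_0+1/n$. Drop the quadratic penalty. Drop also the term $\sum_i\xi_ih(x_i)$, which has mean zero and is free of $f'$. Replace $\xi_i/\Lambda$ by $\zeta_i=\mathrm{clip}(\xi_i/\Lambda,1)$, at expected cost at most $20bne^{-\Lambda^2/2}\le1/n$. Each $\zeta_i$ is the conditional mean of a uniform sign $\varepsilon_i$, so Jensen's inequality lets us replace $\zeta_i$ by $\varepsilon_i$.

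The contraction inequality (Meir and Zhang, 2003) states that, for 1-Lipschitz $\psi$ and arbitrary $c$,
$$\mathbf E\max_w\Big[c(w)+\sum_i\varepsilon_i\psi(u_i(w))\Big]\le\mathbf E\max_w\Big[c(w)+\sum_i\varepsilon_iu_i(w)\Big].$$
It lets us replace $h'$ by $\varphi'$. What remains of $A^{\sigma_0,\xi^1}$ is $\sum_i\frac{1+\varepsilon_i}2\varphi'(x_i)$. Jointly with the other terms, this has the law of $A_0(f')$, which proves the claim.

Summing over levels, and using $\sum_ks_k\mathbf E|P_k|\le2\sum_ks_k\theta_k$, we obtain
$$G_0\ge\mathbf E[o(f)+N(\varphi)-N(\tau_K)]+\sum_{k\ge1}s_k(\beta_k+2\alpha_k)-12\sum_{k\ge0}s_k\theta_k-C\mathcal E-Cbr. \tag{9}$$

### Step 4: Counting fragments

Let $\mathcal H=(\mathcal G_{k-1},D,y^k)$ for $k\ge1$. For $k=0$, let $\mathcal H$ be trivial and count $W'$ as an extra component of both $W^0$ and $V^0$. Let $\mathrm{Poi}$ be the product Poisson law with intensity $ag$ in each component, and $bg$ in the extra one. By (7) and convexity of KL divergence,
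$$H(W^k|\mathcal H)+\mathbf E\log\mathrm{Poi}(W^k)\ge-Cbr.$$

Given $(V^k,\mathcal H)$, the set $\{\varphi_k>t_k\}$ is known. The numbers $\binom{V_k^k}T2^{-V_k^k(\varphi_k>t_k)}$ sum to one over all $T$ supported on it. Hence
$$H(T_k|V^k,\mathcal H)\le\beta_k-\mathbf E\log\binom{V_k^k}{T_k}.$$
Now use $H(V^k|\mathcal H)=H(W^k,T_k|\mathcal H)-H(T_k|V^k,\mathcal H)$ and the identity
$$\mathrm{Poi}_q(W+T)\binom{W+T}T=\mathrm{Poi}_q(W)\frac{q^T}{T!}. \tag{10}$$
Since $\log a=31$, we get
$$H(V^k|\mathcal H)+\mathbf E\log\mathrm{Poi}(V^k)\ge-\Phi_k+30\theta_k-\beta_k-Cbr. \tag{11}$$
The left side is minus a KL divergence, so
$$-\Phi_k\le\beta_k-30\theta_k+Cbr. \tag{12}$$

Apply Lemma 7 with $m=0$ to $V^0$, whose size is at most $Cbn\le M_1$ for suitable $C_1$. It shows that $R_{M_1}(o)$ is at least the left side of (11) for $k=0$, plus
$$\mathbf E\Big[o(f_0)+W'(\varphi_0)+\sum_{j=0}^KV_j^0(\varphi_0)\Big]=G_0+\beta_0+\theta_0.$$
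Therefore
$$R_{M_1}(o)\ge G_0-\Phi_0+31\theta_0-Cbr. \tag{13}$$

### Step 5: Coding the increments

Let $\iota_k=I(f,N;Z_k|\mathcal G_{k-1})$. Compare the law of $Z_k$ with a reference law in which the samples have intensities proportional to $g$ and the labels are centered at $h_{k-1}$ (at $0$ if $k=1$). By (7) and the Gaussian KL formula,
$$\iota_0\le Cbr,\qquad\iota_k\le2\alpha_{k-1}+Cbr\quad(k\ge1). \tag{14}$$

Put $\Gamma'=\Gamma(N)-\Phi_0+\iota_0$, which is nonnegative by Lemma 6. For $k\ge1$, apply parts (a) and (b) of that lemma at levels $0,\dots,k$. Then apply part (c) with $u=2v_k/s_k$. This gives
$$\mathbf E\big[(N-P_k)(u)-g(e^u-1)\big]\le\Gamma'+\sum_{j=1}^k(\iota_j-\Phi_j).$$
Since $|u|\le2$, we have $e^u-1-u\le2u^2$. Multiplying by $s_k/2$ yields
$$\mathbf E(N-g)(v_k)\le\frac{s_k}2\Big[\Gamma'+\sum_{j=1}^k(\iota_j-\Phi_j)\Big]+s_k\mathbf E|P_k|+\frac4{s_k}\mathbf Eg(v_k^2).$$

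Sum over $1\le k\le K$. The weight on $\Gamma'$ is at most $\frac12$, and the weight on $\iota_j-\Phi_j$ lies in $[s_j/2,s_j]$. Also $g(\tau_K)\le g(|h-\tau_K|)$, because $g(h)\le0$. So (8), (12) and (14) give
$$\mathbf EN(\tau_K)\le\tfrac12(\Gamma(N)-\Phi_0)+\sum_{k\ge1}s_k(\beta_k+\alpha_k-15\theta_k)+2\sum_{k\ge0}s_k\theta_k+C\mathcal E+Cbr.$$
Combining this with (4), (9) and (13),
$$R_{M_1}(o)\ge\mathrm{Val}(\nu,o)+\tfrac12(\Gamma(N)-\Phi_0)+\sum_{k\ge0}s_k(\alpha_k+\theta_k)-C\mathcal E-Cbr. \tag{15}$$

### Step 6: Absorbing the estimation error

By (7), $\epsilon_0\le Cr$. For $k\ge1$, apply Lemma 8 with $Y=(D,y^1,\dots,y^k)$. Let $Z$ consist of $W'$, all $W^j$ and $T_j$ with $j\le k$, and the earlier seeds.

Given $f$, the variable $Y$ is independent of $N$, the $W$'s and the seeds. So Lemma 6(d) gives
$$I(Z;Y|f)\le\sum_{j\le k}H(T_j|N)\le3\Lambda\sum_{j\le k}\theta_j+\frac1n.$$
Let $Q(\cdot|Z)$ draw $D$ from $\mathrm{Poi}_{2bg}$ and then draw the labels level by level, centered as in Step 5. This is a valid conditional density, because $h_{j-1}$ is a fixed measurable function of $Z$, $D$ and the earlier labels. Its expected log ratio in Lemma 8 is at most $2\sum_{j<k}\alpha_j+Cbr$.

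At site $x$, the label laws under $f$ and $f'$ have affinity $\chi_x\le\exp(-(h-h')_x^2/(8\sigma_k^2))$. Therefore
$$\mathrm{Bh}(f,f')+n^{-2}\ge b\sum_x\Big(\bar f_x+\bar f'_x-2\chi_x\sqrt{\bar f_x\bar f'_x}\Big)\ge b\,\bar f(1-\chi^2)\ge\frac b{C\Lambda^2}\,\bar f\Big(\min\Big\{1,\frac{(h-h')^2}{s_k^2}\Big\}\Big).$$
Since $g\le2\bar f+2(\sqrt f-\sqrt g)^2$, it follows that
$$\epsilon_k\le\frac{C\Lambda^3}b\sum_{j\le k}(\alpha_j+\theta_j)+C\Lambda^2r.$$

For $C_0$ large enough, the term $C\mathcal E$ in (15) is thus at most $\frac12\sum_ks_k(\alpha_k+\theta_k)+C\Lambda^2r$. The lemma follows with $W=Z_0$ and $T=T_0$. ∎

## Appendix D. Proof of Lemma 10

Let $g$ attain $\mathrm{rad}(\nu)$. Put $r=\mathrm{rad}(\nu)+1/n$ and $\rho=C_1\Lambda^3r$. Given $f$, draw a sample $Y$ at rate $\gamma f$, independently of $N$. Here $\gamma=C_3\Lambda^4$, with $C_3$ chosen in Step 4. Let $\pi_f$ be the law of $Y$ given $f$, and put $I_Y=I(f;Y)$.

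### Step 1: Either we are done, or a small fragment predicts $Y$

Apply Lemma 9 conditionally on $Y$, with the same $g$ and the offset $f'\mapsto o(f')+\log\mathrm{Poi}_{\gamma f'}(Y)$. This yields $W$ and $T$ with $I(f,N;W|Y)\le\rho$.

We have $H(Y)+\mathbf E\log\mathrm{Poi}_{\gamma f}(Y)\ge I_Y-n^{-2}$ and $\Gamma(N|Y)\le\Gamma(N)+I_Y$. Lemma 7 and (4) then give
$$R_M(o)\ge\mathrm{Val}(\nu,o)+\tfrac12\big[\Gamma(N)+I_Y-\Phi(T|Y,W)+\mathbf E|T|\big]-2\rho.$$
If the bracket is at least $4\rho$, the first alternative holds. Assume it is smaller.

By Lemma 6, $\Phi(T|Y,W)\le\Gamma(N)+I_Y+\rho$. Hence $\mathbf E|T|\le5\rho$. Also
$$\Phi(T|Y,W)=\Phi(T)+I(T;Y)+I(T;W|Y)\le\Gamma(N)+I(T;Y)+\rho+H(T|N).$$
Let $Q(\cdot|S)$ be the law of $Y$ given $T=S$, defined arbitrarily when $T=S$ has probability zero. By Lemma 6(d),
$$\mathbf E\log\frac{\pi_f(Y)}{Q(Y|T)}=I_Y-I(T;Y)\le C\Lambda\rho. \tag{16}$$
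The variable $W$ is not used again.

### Step 2: Shrinking $T$ to a fragment that is cheap to locate

Put $J=\lceil\log_2n\rceil$, $\delta=1/(40\Lambda)$ and $a'=4e(J+1)^2/\delta$. Given $f$, draw fresh independent samples $W_0,\dots,W_J$ at rate $a'f$.

For a tuple $V=(V_l)$ and $0\le j\le i\le J$, consider configurations $S_j,\dots,S_i$ with $S_l\le V_l$ and $|S_l|\le2^l$. Let $S^{ij}(Y,V)$ be a fixed choice that maximizes $Q(Y|\sum_lS_l)$.

If $T=0$, put $U=0$. Otherwise let $i=\lceil\log_2|T|\rceil$. Call $(j,U)$, with $0\le j\le i$ and $U\le T$, *good* if this maximum is at least $Q(Y|T)$ for the tuple $V_l=W_l+U\mathbf 1\{l=j\}$. The pair $(i,T)$ is good. Choose a good pair with $j$ minimal, and then with $|U|$ minimal. Write $S=S^{ij}(Y,V)$.

- The pair $(j,(S_j-W_j)_+)$ is good, so $U=(S_j-W_j)_+$ by minimality. Thus $S_j=V_j$ on the support of $U$, and $\binom{S_j}U=\binom{V_j}U$.
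- If $U\ne0$, then $|U|>2^{j-1}$. This is clear for $j=0$. If it failed for $j\ge1$, moving $U$ from $S_j$ to a new component $S_{j-1}$ would make $(j-1,U)$ good.

Let $\mathbf U$ record $U$, and also $j$ if $U\ne0$. Define a kernel $\kappa(\cdot|Y,V)$ as follows. With probability $1-\delta$, output zero. Otherwise, choose a pair $j\le i$ uniformly and keep each point of $S_j^{ij}(Y,V)$ with probability $\frac12$. By the two observations, when $U\ne0$,
$$\kappa(\mathbf U|Y,V)\ge\frac\delta{(J+1)^2}\,4^{-|U|}\binom{V_j}U. \tag{17}$$

### Step 3: The new states

Write $\mathbf W=(W_l)$ and $Z=(Y,\mathbf W,\mathbf U)$, which is equivalent to $(Y,V,\mathbf U)$. Let $\nu_Z$ be the law of $(f,N-U)$ given $Z$, and put
$$o_Z(f')=o(f')+\log\mathrm{Poi}_{\gamma f'}(Y)+\sum_l\log\mathrm{Poi}_{a'f'}(V_l)+\log\kappa(\mathbf U|Y,V).$$
The total size of $(Y,V)$ is $O(n\Lambda^4)$, so Lemma 7 gives property 1 for $C_2$ large.

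By (17), (10), the choice of $a'$, and (6) with $f$ in place of $g$,
$$o_Z(f)+\log\mathrm{Poi}_f(N-U)\ge o(f)+\log\mathrm{Poi}_f(N)+\Sigma+|U|-2\delta,$$
where $\Sigma=\log\mathrm{Poi}_{\gamma f}(Y)+\sum_l\log\mathrm{Poi}_{a'f}(W_l)$. Moreover,
$$H(Y,\mathbf W)+\mathbf E\Sigma\ge I(f;Y,\mathbf W)-\tfrac1n\ge I(N;Y,\mathbf W)-\tfrac1n.$$
By Lemma 6(a) and (b),
$$\mathrm{Cost}(N)\le I(N;Y,\mathbf W)+H(\mathbf U|Y,\mathbf W)+\mathbf E|U|+\mathrm{Cost}(N-U|Z).$$
Together these three inequalities give property 2, since $2\delta+1/n\le1/(10\Lambda)$.

### Step 4: The radius halves

Let $\bar Q(\cdot|\mathbf W,\mathbf U)$ be the mixture of $Q(\cdot|S)$ over all $S\le\sum_lV_l$, with weights proportional to $n^{-3|S|}$. The normalizing constant is at most $e^{1/n}$.

By Step 2, some such $S$ has $|S|\le4|T|$ and $Q(Y|S)\ge Q(Y|T)$. With (16), this gives
$$\mathbf E\log\frac{\pi_f(Y)}{\bar Q(Y|\mathbf W,\mathbf U)}\le C\Lambda\rho.$$
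Given $f$, the sample $Y$ is independent of $(N,\mathbf W)$. So
$$I(\mathbf W,\mathbf U;Y|f)\le H(\mathbf U|N)\le4\Lambda\,\mathbf E|T|+n^{-2}\le C\Lambda\rho.$$

Here $\mathrm{Bh}(f,f')\ge\gamma d^2(f,f')/2-n^{-2}$. For a replica $\tilde f$ given $Z$, Lemma 8 therefore yields
$$\mathbf E\,\mathrm{rad}(\nu_Z)\le\mathbf Ed^2(f,\tilde f)\le\frac{C\Lambda\rho}\gamma\le\frac r2$$
once $C_3$ is large enough. This is property 3. ∎
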